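# Attaining the $l_0$ Bound in Rank-Deficient Joint Sparse Recovery in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiple measurement vector (MMV) problem, $2k-r+1$ measurements per snapshot are necessary and sufficient to identify every signal matrix with $k$ nonzero rows and rank $r$. MUSIC attains this $l_0$ bound when $r=k$. For $r<k$ and a large unstructured dictionary, the known ways to attain it take time exponential in the rank defect $k-r$. We give a polynomial-time algorithm that attains the bound exactly, with a rank defect as large as $k/4$. For a Gaussian sensing matrix with $n$ columns, where $n\log^5 n\le k(k-r)$, it recovers simultaneously all signals whose nonzero rows are in general position. The signals may depend on the sensing matrix and may be arbitrarily ill-conditioned. The algorithm finds a half-correct support estimate by a spectral search, which tolerates a constant error in the signal subspace, and completes it with the generalized subspace criterion. When the defect is proportional to $k$, the dictionary may have nearly $k^2$ atoms. A lower bound for polynomial tests of logarithmic degree suggests that the exponent 2 cannot be improved.

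## I. Introduction

In an MMV problem we observe $B=AX$, where $A\in\mathbb R^{m\times n}$ is known and $X$ has $k$ nonzero rows and rank $r$. If any $m$ columns of $A$ are independent, then every such $X$ is identifiable when

$$m\ge 2k-r+1,$$

and this condition cannot be weakened [4], [5]. It is called the $l_0$ bound, and it is the benchmark for joint sparse recovery algorithms.

For $r=k$, multiple signal classification (MUSIC) attains the bound [6], [7]. Compressive MUSIC (CS-MUSIC) [2] and subspace-augmented MUSIC [3] extend MUSIC to $r<k$, provided that $k-r$ correct indices are supplied. Kim, Lee and Ye [1] weakened this requirement. By their generalized subspace criterion, an index set containing $k-r+1$ correct indices suffices, even if almost half of it is wrong.

The remaining difficulty is to find such a set. Uniform guarantees for greedy methods rest on a restricted isometry property [3], [8], which costs on the order of $k\log(n/k)$ Gaussian measurements. Analyses that remove the logarithm treat a signal fixed independently of $A$ [2], [9]. Rank-aware regularization [10] leads to a nonconvex problem. To our knowledge, no polynomial-time method was known to attain the $l_0$ bound uniformly for a Gaussian dictionary with $n\gg k$ and a rank defect proportional to $k$.

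The goal of this paper is to give one. For example, if $r=3k/4$ and $n=k^{1.99}$, our algorithm needs exactly $m=5k/4+1$ measurements, and no method can use fewer.

The idea is as follows. After projection onto the noise subspace, the $k$ true atoms span less than half of that subspace, so their squared inner products are unusually large. A signal chosen with knowledge of $A$ can give other sets of atoms the same property. We prove that this excess can always be traced to a bounded number of directions in $\mathbb R^n$, which a convex program identifies. A search along these directions produces an index set that is half correct. This is exactly the accuracy that the criterion of [1] requires at the $l_0$ bound.

## II. The $l_0$ Bound and the Generalized Subspace Criterion

### A. Notations and Mathematical Preliminaries

The columns of $A$, called atoms, are $a_1,\dots,a_n$. For an index set $I$, the matrix $A_I$ collects columns, $X^I$ collects rows, and $\mathbf 1_I$ is the indicator vector. We write $R(\cdot)$ for the range, $P_{\mathcal S}$ for the orthogonal projection onto $\mathcal S$, $\mathbf I$ for the identity, $^*$ for the transpose, and $\circ$ for the entrywise product. The norm $\|\cdot\|$ is the Euclidean or spectral norm.

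**Definition 1.** A matrix $X\in\mathbb R^{n\times r}$ is *$k$-sparse in general position* if it has exactly $k$ nonzero rows and any $r$ of them are linearly independent. Its support is denoted by $S$.

As in [1], [2], we use the canonical form in which the number of columns equals the rank. The entries of $A$ are independent $\mathcal N(0,1/m)$. Except in Section V, we assume that $n$ is sufficiently large and

$$m=2k-r+1<n,\qquad r\ge \tfrac34k,\qquad n\log^5n\le k(k-r). \tag{1}$$

Any additional measurements can be discarded. Put

$$s=k-r,\qquad d=m-r=2s+1,\qquad \delta=d/m .$$

Then $d\ge\log^5n$, $m\ge\sqrt n$ and $n\le md$.

We use three small absolute constants $\eta\gg\epsilon\gg\zeta>0$, each chosen sufficiently small in terms of the preceding ones. The letters $C,c$ denote positive constants independent of all three, while $C_\eta,c_\eta$ may depend on $\eta$. All $o(\cdot)$ terms are uniform as $n\to\infty$.

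For $z\in\mathbb R^n$ let

$$\mathcal A(z)=\sum_jz_ja_ja_j^*,\qquad Z_j=a_ja_j^*-\mathbf I/m .$$

Let $\mathcal T$ be the set of symmetric $m\times m$ matrices of rank at most $d$ and norm at most 1.

**Lemma 1.** Each of the following holds with probability at least $1-e^{-m}$.

(a) For a fixed $z$, $\ \|\sum_jz_jZ_j\|\le C(\|z\|_\infty+\|z\|/\sqrt m)$.

(b) For all $z$ and all $\Theta\in\mathcal T$, $\ |\sum_jz_j\operatorname{tr}(\Theta Z_j)|\le Cd(\|z\|_\infty+\|z\|/\sqrt m)$. In particular, for $z\ge0$,

$$\sum_jz_j\,a_j^*\Theta a_j\le Cd(\|z\|_\infty+\|z\|_1/m). \tag{2}$$

(c) For all $J$ with $|J|\le m$, we can write $A_J=A'+A''$ with $\|A'\|\le3$ and $\|A''\|_F^2\le4\log n$. In particular, for $z\ge0$,

$$\|\mathcal A(z)\|\le C\log n\,(\|z\|_\infty+\|z\|_1/m). \tag{3}$$

*Proof.* See Appendix A. ∎

### B. Recovery from a Half-Correct Index Set

Almost surely any $m$ columns of $A$ are independent, and we assume this throughout. Part (i) below is the known uniqueness statement [4], [5]. Part (ii) is the form of the generalized subspace criterion [1] that we need.

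**Lemma 2.** Let $X$ be $k$-sparse in general position and let $B=AX$.

(i) $X$ is the only solution of $AX=B$ with at most $k$ nonzero rows.

(ii) If $|I|=d$ and $|I\cap S|\ge s+1$, then $\{j:a_j\in R([A_I\ B])\}=I\cup S$, and this set has fewer than $m$ elements.

*Proof.* (i) Let another such solution have support $S'$. If $|S\cup S'|\le m$, the two solutions coincide. Otherwise $R(A_S)\cap R(A_{S'})$ has dimension at most $2k-m=r-1$, so it cannot contain $R(B)$.

(ii) We have $|S\setminus I|<r$, so the rows of $X^{S\setminus I}$ are independent. Hence $R([A_I\ B])=R(A_{I\cup S})$. Since $|I\cup S|\le k+s=m-1$, no other atom lies in this space. ∎

### C. Main Results

Running time counts real arithmetic operations, with a singular value decomposition charged at cubic cost, as is usual for MUSIC.

**Theorem 1 ($l_0$ bound in polynomial time).** There is a deterministic algorithm, running in time polynomial in $n$, with the following property. Under (1), with probability at least $1-3e^{-m}$ over $A$, it recovers every $X\in\mathbb R^{n\times r}$ that is $k$-sparse in general position from $(A,AX,k)$.

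The main step needs neither general position nor an exact signal subspace.

**Theorem 2 (Robust partial support estimation).** There are absolute constants $c_0,C_0>0$ and a deterministic polynomial-time algorithm such that, under (1), the following holds with probability at least $1-3e^{-m}$. Let $X$ be any matrix of rank $r$ with support $S$ of size $k$. Let $\tilde{\mathcal S}$ be any $r$-dimensional subspace with

$$\|P_{\tilde{\mathcal S}}-P_{R(AX)}\|\le c_0 .$$

Given $(A,\tilde{\mathcal S},k)$, the algorithm returns at most $C_0$ index sets of size $b=\lfloor k/2\rfloor+1$, one of which has at least half of its elements in $S$.

Both theorems are proved in Section IV.

**Remark 1.** General position is the hypothesis used in [1], [2]. Without it, $r-1$ columns of $X$ could be coordinate vectors. The problem would then contain single-vector recovery of $s+1$ nonzeros from $2(s+1)$ Gaussian measurements, for which no efficient method is known. Theorem 1 does allow $X$ to be arbitrarily close to such a degenerate matrix.

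## III. Spectral Compressive MUSIC Algorithm

Let $N\in\mathbb R^{m\times d}$ be an orthonormal basis of the estimated noise subspace $\tilde{\mathcal S}^\perp$. The algorithm explores soft support estimates in

$$\mathcal Q=\Big\{q\in[0,1]^n:\ \sum_jq_j=k\Big\}.$$

Distances are measured with the inner product

$$\langle x,x'\rangle_\omega=\sum_j\omega_jx_jx_j',\qquad \omega_j=\|N^*a_j\|^2+d/m .$$

By (2), for all $z\ge0$,

$$\sum_j\omega_jz_j\le Cd(\|z\|_\infty+\|z\|_1/m). \tag{4}$$

### A. Weighting the Noise Subspace

Let $J(q)$ index the $b$ largest entries of $q$. We call $q$ *concentrated* if its mean over $J(q)$ is at least $\frac12+\eta$, and *spread* otherwise.

For a spread $q$, define

$$q_*=\max\Big\{\eta,\min_{j\in J(q)}q_j\Big\},\qquad p_j=\beta\min(q_j,q_*),\qquad p_*=\beta q_*,$$

where $\beta$ is chosen so that $\sum_jp_j=(1-\eta)m$. The next lemma is where the rank fraction $3/4$ is needed.

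**Lemma 3.** For every spread $q$, we have $\frac12\le\beta\le2$, $\ p_*\le\frac23$, and

$$\beta\big(\delta+p_*(1-\delta)\big)\le\tfrac{31}{32}+C\eta. \tag{5}$$

*Proof.* We have $q_*\le\frac12+\eta$. With $w=\frac34+\frac12q_*$,

$$k\ \ge\ \sum_j\min(q_j,q_*)\ \ge\ k-b(\tfrac12+\eta)+b(q_*-\eta)\ \ge\ k(w-C\eta).$$

Thus $1-\eta\le\beta\le m/(kw)+C\eta$. Since $m/k\le\frac54+o(1)$, this gives $\beta\le2$ and $p_*\le\frac58+C\eta$.

Put $u=s/k\le\frac14$. Up to $C\eta$, the left side of (5) is at most $2u/w+q_*(1-u^2)/w^2$. This expression increases with $u$, and at $u=\frac14$ it equals

$$1-\frac{(1-q_*)(3-4q_*)}{16w^2}\le\frac{31}{32}+C\eta. \qquad ∎$$

Split the indices into the heavy set $H=\{j:q_j\ge\eta\}$ and the light set $L=H^c$. Note that $|H|\le m/\eta$ and $p_j\ge\eta/2$ on $H$. Define

$$\gamma_j=\frac{p_j}{1-p_j}\ \ (j\in H),\qquad \tau=1-\frac1m\sum_{j\in H}p_j\ge\eta,\qquad \Sigma=\sum_{j\in H}\gamma_ja_ja_j^*+\tau\mathbf I .$$

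Let $f_j=\gamma_j/q_j$ on $H$ and $f_j=\beta$ on $L$, so that $0<f_j\le6$. Then

$$\mathcal A(f\circ q)=\Sigma+\Delta,\qquad \Delta=\beta\sum_{j\in L}q_jZ_j-\eta\mathbf I . \tag{6}$$

We whiten the noise subspace by setting

$$V=N(N^*\Sigma N)^{-1/2},\qquad \Theta=VV^*,\qquad y_{ij}=a_i^*\Theta a_j,\qquad t=\operatorname{tr}\Theta/m .$$

Thus $V^*\Sigma V=\mathbf I$ and $\Theta\preceq NN^*/\eta$. The matrix $K$ with entries $K_{ij}=f_if_jy_{ij}^2$ satisfies

$$v^*Kv=\|V^*\mathcal A(f\circ v)V\|_F^2\qquad(v\in\mathbb R^n). \tag{7}$$

### B. Finding Search Directions

Let $\mathcal M$ be the compact convex set of $n\times n$ matrices $M\succeq0$ such that

$$M_{jj}\le1\ \text{ for all }j,\qquad \mathbf 1^*M\mathbf 1\le k,\qquad \sum_{j\in L}M_{jj}\le\sum_{j\in L}q_j+2\eta m .$$

One should think of $M$ as a covariance matrix for the error $\mathbf 1_S-q$. Define the penalty

$$\operatorname{pen}(M)=\frac1{d^2}\sum_{i,j}\omega_i\omega_jM_{ij}^2+\frac1d\sum_j\omega_j\big(M_{jj}-q_j(1-q_j)\big)^2,$$

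and solve the convex program

$$\hat M=\arg\max_{M\in\mathcal M}\ \frac{\langle K,M\rangle}{d}-\frac{\operatorname{pen}(M)}{\epsilon}. \tag{8}$$

The operator $\hat M\operatorname{diag}(\omega)$ is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_\omega$. Put $\rho_j=\hat M_{jj}-q_j(1-q_j)$. For a spread $q$, the *search space* $\mathcal V(q)$ is spanned by the $\lceil1/\zeta\rceil$ leading eigenvectors of this operator and by the four vectors with entries

$$(1-2q_j)\rho_j,\qquad \frac{\mathbf 1_H(j)}{\omega_j},\qquad \frac{f_jy_{jj}-\beta t}{\omega_j},\qquad \frac{\mathbf 1_{J(q)}(j)}{\omega_j}.$$

For a concentrated $q$, it is spanned by the last vector alone.

### C. Spectral CS-MUSIC

Let $\xi=\zeta/\sqrt{\lceil1/\zeta\rceil+4}$, and let $C_1$ be a sufficiently large absolute constant.

**Table I.** Algorithm $\mathcal J=\mathsf{PartialSupport}(A,\tilde{\mathcal S},k)$

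1. Start with the single node $q=(k/n)\mathbf 1$.
2. Grow a tree to depth $\lceil C_1/\xi^2\rceil$. The children of $q$ are the $\omega$-projections onto $\mathcal Q$ of the points $q\pm\xi\sqrt d\,e$, where $e$ runs over an $\omega$-orthonormal basis of $\mathcal V(q)$.
3. Return the sets $J(q)$ for all nodes $q$.

**Table II.** Algorithm $X=\mathsf{SpecCSMUSIC}(A,B,k)$

1. Compute $\mathcal J=\mathsf{PartialSupport}(A,R(B),k)$.
2. Arrange each $J\in\mathcal J$ on a circle. For each arc $I$ of $d$ consecutive indices, compute $I'=\{j:a_j\in R([A_I\ B])\}$.
3. If $|I'|<m$ and $AX=B$ has a solution supported in $I'$ with at most $k$ nonzero rows, return it.

**Remark 2.** The tree has boundedly many nodes. The cost is therefore that of a bounded number of convex programs and $O(k)$ subspace tests. The program (8) can be solved to any inverse polynomial accuracy in polynomial time. A sufficiently small error of this kind adds only $o(1)$ terms to the estimates below, so we treat $\hat M$ as exact.

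## IV. Performance Analysis of Spectral CS-MUSIC

### A. A Uniform Bound for Weakly Correlated Errors

The rank deficiency of the true atoms will force the quadratic form (7) to be about $d$ or larger. The following theorem says that no covariance with a small penalty can reach this value, whatever the noise subspace is.

**Theorem 3.** With probability at least $1-3e^{-m}$, Lemma 1(b) and (c) hold, and for every $N$ and every spread $q$:

(i) $\langle K,M\rangle\le0.98\,d$ for all $M\in\mathcal M$ with $\operatorname{pen}(M)\le2\epsilon$;

(ii) $\|V^*\Delta V\|_F\le C\sqrt{\eta d}$.

*Proof.* See Appendices B and C. ∎

The rest of this section is deterministic and takes place on this event.

**Corollary 1.** The solution of (8) satisfies $\operatorname{pen}(\hat M)\le2\epsilon$ and $\langle K,\hat M\rangle\le0.98\,d$.

*Proof.* The matrix $M_0=\operatorname{diag}(q_j(1-q_j))$ lies in $\mathcal M$. By (3) and (4), $\operatorname{pen}(M_0)\le C\max_j\omega_j/d=o(1)$. By concavity, the objective is at least $-o(1)$ on the segment from $M_0$ to $\hat M$. If $\operatorname{pen}(\hat M)>2\epsilon$, some point of this segment has penalty exactly $2\epsilon$. Its objective is at most $0.98-2$, a contradiction. ∎

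### B. Proofs of the Main Results

*Proof of Theorem 2.* Write $P=P_{R(AX)}$. The matrix $N^*(\mathbf I-P)A_S$ has rank at most $s$. Also $\|N^*P\|\le c_0$, so (2) gives $\|N^*PA_S\|_F^2\le Cc_0^2d$. For small $c_0$ it follows that

$$N^*A_S\ \text{ is within Frobenius distance }\sqrt{\zeta d}\ \text{ of a matrix of rank at most }s. \tag{9}$$

For a node $q$ put $v=\mathbf 1_S-q$. Then $\mathbf 1^*v=0$, and $\|v\|_\omega^2\le Cd$ by (4). Call $q$ *calibrated* if the $\omega$-projection of $v$ onto $\mathcal V(q)$ has norm at most $\zeta\sqrt d$. At such a node,

$$\Big|\sum_jg_jv_j\Big|\le\zeta\sqrt d\,\Big(\sum_j\frac{g_j^2}{\omega_j}\Big)^{1/2}\qquad\text{whenever }(g_j/\omega_j)_j\in\mathcal V(q). \tag{10}$$

*Step 1: Some node is calibrated.* If $q$ is not calibrated, some basis vector $e$ has $|\langle v,e\rangle_\omega|>\xi\sqrt d$. One of the two steps along $e$ decreases $\|v\|_\omega^2$ by at least $\xi^2d$. Projection onto $\mathcal Q$ does not increase the distance to $\mathbf 1_S\in\mathcal Q$. This can happen at most $C/\xi^2$ times in succession.

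*Step 2: A calibrated node is not spread.* Suppose that $q$ is both. Since $\omega_j\ge d/m$, (10) gives $|\sum_Hv_j|\le\zeta\sqrt{m|H|}\le\eta m$. Hence

$$\sum_{j\in L}v_j^2\le|S\cap L|+\sum_{j\in L}q_j^2\le\sum_{j\in L}q_j+2\eta m,$$

and so $vv^*\in\mathcal M$.

Apply the first-order optimality condition for (8) in the direction $vv^*-\hat M$. Using $v_j^2-\hat M_{jj}=(1-2q_j)v_j-\rho_j$ and dropping the negative squares, we get

$$\frac{v^*Kv}{d}\le\frac{\langle K,\hat M\rangle}{d}+\frac2\epsilon\left[\frac{\langle v,\hat M\operatorname{diag}(\omega)v\rangle_\omega}{d^2}+\frac{\langle(\mathbf 1-2q)\circ\rho,\,v\rangle_\omega}{d}\right].$$

By (4), $\hat M\operatorname{diag}(\omega)$ has trace at most $C_\eta d$. Its eigenvalues after the first $\lceil1/\zeta\rceil$ are therefore at most $C_\eta\zeta d$. Together with calibration, this bounds the first term in brackets by $C_\eta\zeta$. The second is at most $\zeta$, because $\|\rho\|_\omega^2\le2\epsilon d$. By Corollary 1,

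$$v^*Kv\le(0.98+\eta)d. \tag{11}$$

Next we bound the trace of $V^*\mathcal A(f\circ v)V$. Put

$$z_j=\frac{y_{jj}-t}{\omega_j},\qquad \Lambda=\sum_j\omega_jz_j^2=\sum_jz_j\operatorname{tr}(\Theta Z_j).$$

We have $\|z\|_\infty\le1/\eta$, $\ \|z\|^2\le m\Lambda/d$ and $\eta\Theta\in\mathcal T$. Lemma 1(b) gives $\Lambda\le C_\eta d(1+\sqrt{\Lambda/d})$, so $\Lambda\le C_\eta d$.

Let $g_j=f_jy_{jj}-\beta t=f_j(y_{jj}-t)+(f_j-\beta)t$. The last term vanishes off $H$, and $t\le d/(\eta m)$. Thus $\sum_jg_j^2/\omega_j\le C_\eta d$. By (10) and $\mathbf 1^*v=0$,

$$\big|\operatorname{tr}V^*\mathcal A(f\circ v)V\big|=\Big|\sum_jg_jv_j\Big|\le C_\eta\zeta d\le\eta d. \tag{12}$$

Now consider $T=V^*\mathcal A(f\circ\mathbf 1_S)V\succeq0$. By (6),

$$T-\mathbf I=V^*\mathcal A(f\circ v)V+V^*\Delta V .$$

Hence (7), (11), (12) and Theorem 3(ii) yield

$$|\operatorname{tr}(T-\mathbf I)|\le C\sqrt\eta\,d,\qquad \|T-\mathbf I\|_F^2\le(0.98+C\sqrt\eta)d. \tag{13}$$

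On the other hand, by (9), the $s+1$ smallest eigenvalues of $T$ sum to at most $6\zeta d/\eta\le\eta d$. The corresponding eigenvalues of $T-\mathbf I$ sum to at most $-(s+1)+\eta d$. By the trace bound, the other $s$ sum to at least $s+1-C\sqrt\eta\,d$. Applying the Cauchy–Schwarz inequality to each group gives

$$\|T-\mathbf I\|_F^2\ge(1-C\sqrt\eta)d .$$

This contradicts (13) when $\eta$ is small.

*Step 3: Conclusion.* By Steps 1 and 2, some node is calibrated and concentrated. At that node, (10) gives

$$|J(q)\cap S|\ge(\tfrac12+\eta)b-\zeta\sqrt{mb}\ge b/2. \qquad ∎$$

*Proof of Theorem 1.* By Theorem 2, some $J\in\mathcal J$ is at least half correct. Since $d\le b$, its arcs of length $d$ contain on average at least $d/2=s+\frac12$ correct indices. One arc therefore contains at least $s+1$. By Lemma 2(ii), this arc yields $X$. By Lemma 2(i), no arc yields a different answer. ∎

## V. A Limit on the Dictionary Size

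If $r/k\to\alpha\in[\frac34,1)$, the last condition in (1) allows $n$ of order $k^2/\log^5k$. We now show that beyond $k^2$ there are signals that polynomial tests of logarithmic degree cannot detect.

Choose $S$ uniformly among sets of size $k$, and set $X^S=(A_S^*A_S)^{-1}G$ for an independent standard Gaussian $G\in\mathbb R^{k\times r}$. This $X$ is almost surely in general position. Consider two laws for $(A,B)$:

- Under $\mathbb P$, the matrix $B$ is a uniformly random orthonormal basis of $R(AX)$.
- Under $\mathbb Q$, it is a uniformly random orthonormal $r$-frame independent of $A$.

The matrix $A$ is Gaussian under both laws, and almost surely no $k$-sparse solution exists under $\mathbb Q$. A uniform recovery algorithm would therefore distinguish them.

**Theorem 4.** Let $m=2k-r+1$, $\ r/k\to\alpha\in[\frac34,1)$ and $n/k^2\to\infty$. There is $c=c(\alpha)>0$ such that every polynomial $F(A,B)$ of degree $D\le\min\{k-r,\ c\log(n/k^2)\}$ satisfies

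$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}F}.$$

*Proof.* Rescale $A$ to have unit-variance entries, and let constants depend on $\alpha$. By rotation invariance, $B$ has the same law in both models, and we may condition on it. Split each atom into its components in $R(B)$ and $R(B)^\perp$. Given $S$, both laws are invariant under separate rotations of these two spaces.

Let $O$ be a uniformly random orthonormal basis of $R(G)$. Under $\mathbb P$,

$$A_S^*P_{R(B)}A_S=O\big(O^*(A_S^*A_S)^{-1}O\big)^{-1}O^*.$$

The middle factor is a Schur complement of a Wishart matrix. It is therefore Wishart with $m-k+r=k+1$ degrees of freedom, independently of $O$. With $k$ degrees of freedom, the right side would have exactly its law under $\mathbb Q$. The extra degree adds $(Og)(Og)^*$ for a standard Gaussian vector $g$. The full Gram matrix $A_S^*A_S$ has the same law in both models.

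It follows that, in both models, the entries of the two component Gram matrices differ from those of $r\mathbf I$ and $d\mathbf I$ by at most $C\sqrt{mp}$ in $L^p$, for $1\le p\le2D$.

Take $h\le D$ atoms of $S$. Each of their two components is a uniformly random frame times the square root of its Gram matrix. Couple the two models by using the same frames. Since $\|Y^{1/2}-\sqrt\nu\,\mathbf I\|_F\le\|Y-\nu\mathbf I\|_F/\sqrt\nu$ for $Y\succeq0$, the Frobenius distance between the coupled atoms is at most $Ch\sqrt p$ in $L^p$.

A polynomial $\phi$ of degree at most $D$ in standard Gaussians satisfies $\mathbb E\|\nabla^j\phi\|^2\le D^j\mathbb E\phi^2$, by its Hermite expansion. Taylor's formula and the Cauchy–Schwarz inequality now give, for such a polynomial in the $h$ atoms,

$$\big|\mathbb E_{\mathbb P}[\phi\mid S]\big|\le\sum_{j=0}^D\frac{(Ch\sqrt{jD})^j}{j!}\|\phi\|_{L^2(\mathbb Q)}\le C^{Dh}\|\phi\|_{L^2(\mathbb Q)}.$$

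Write $F=\sum_IF_I$, where $F_I$ collects the Hermite terms involving exactly the atoms in $I$. Atoms outside $S$ remain independent Gaussians, so $\mathbb E_{\mathbb P}[F_I\mid S]=0$ unless $I\subset S$. That event has probability at most $(k/n)^{|I|}$. Summing and applying the Cauchy–Schwarz inequality,

$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|^2\le\operatorname{Var}_{\mathbb Q}F\cdot\sum_{h\ge1}\Big(\frac{C^{2D}k^2}{n}\Big)^h .$$

The sum tends to zero when $c$ is small. Averaging over $B$ completes the proof. ∎

## VI. Discussion

### A. Relation to Subspace Recovery and Spectral Enumeration

The projected problem is an instance of robust subspace recovery: $k$ of $n$ points in $\mathbb R^{2s+1}$ lie in an $s$-dimensional subspace. The algorithms of Hardt and Moitra [11] need an inlier fraction above the ratio of the dimensions, which here means roughly $k>n/2$. Bhaskara et al. [12] treat smaller fractions when the outliers are randomly perturbed and the number of inliers exceeds a power of the dimension. In Theorem 1, the inlier fraction can be nearly $n^{-1/2}$, the inliers can number only $4s$, and the projection is adversarial. For Vandermonde matrices, algebraic decoding reaches a rank-dependent bound of the same form [13], but it relies on that structure.

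Several ideas used here come from other settings. The matrix $\Sigma$ resembles the model covariance in sparse Bayesian learning [14]. The tree search follows the energy argument of weak regularity [15], combined with enumeration of a small eigenspace as in [16]. Weak regularity was used for decoding in [17]. Appendix B uses the principle that a function whose gradients form a set of small entropy can be controlled through few linear functions [18], [19].

### B. Sparsity Estimation

The failure probability is small enough for a union bound over all pairs $(k,r)$ satisfying (1), using the first $2k-r+1$ rows of $A$ for each pair. If $k$ is unknown, we may try each admissible value and accept a candidate that has at most that many nonzero rows and fits all the measurements. By the argument of Lemma 2(i), only the true signal is accepted.

### C. Limitations

The constants in the tree search are very large, so Theorem 1 settles a complexity question and does not yet give a practical method. Theorem 2 tolerates a constant subspace error, but the final step at the exact $l_0$ bound uses noiseless data. The analysis is specific to Gaussian matrices.

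We do not claim that the rank fraction $3/4$ is optimal, and smaller ranks remain open. So do defects below $(n/k)\log^5n$, although exhaustive search handles these in quasi-polynomial time when $n/k$ is polylogarithmic.

Theorem 4 is evidence of hardness and not a proof of it. Its degree is smaller than the superlogarithmic degree usually required in low-degree conjectures [20], and such predictions can fail for subspace recovery [21].

## VII. Conclusion

We showed that the $l_0$ bound can be attained exactly in polynomial time when up to a quarter of the rank is missing. The guarantee is uniform over all signals in general position and covers Gaussian dictionaries of nearly quadratic size. The generalized subspace criterion reduces the task to finding a half-correct index set, and a spectral search in the noise subspace finds one.

## Appendix A: Proof of Lemma 1

We use two standard inequalities [22]. By the Hanson–Wright inequality, for fixed matrices $B_j$ and $x>0$, with probability at least $1-2e^{-x}$,

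$$\Big|\sum_j\operatorname{tr}(B_jZ_j)\Big|\le\frac Cm\Big(\sqrt{x\textstyle\sum_j\|B_j\|_F^2}+x\max_j\|B_j\|\Big). \tag{14}$$

By Gaussian isoperimetry, if a set $\mathcal E$ of matrices has probability at least $\frac12$, then

$$\Pr\big(\operatorname{dist}_F(A,\mathcal E)>x\big)\le e^{-mx^2/2}. \tag{15}$$

The set $\mathcal T$ has a $\frac14$-net $\mathcal T_0$ in spectral norm with at most $e^{Cmd}$ elements. The approximation error has rank at most $2d$, so it lies in $\frac12\operatorname{conv}\mathcal T$. Hence the supremum of a linear functional over $\mathcal T$ is at most twice its maximum over $\mathcal T_0$.

For (a), apply (14) with $B_j=z_juu^*$ and $x=Cm$, for $u$ in a $\frac14$-net of the unit sphere.

For (b), apply (14) with $B_j=z_j\Theta$ and $x=Cmd$. Here $\Theta\in\mathcal T_0$, and $z$ ranges over a $\frac12$-net of the unit ball of the norm $\|z\|_\infty+\|z\|/\sqrt m$. This net has at most $5^n\le5^{md}$ elements.

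For (c), apply (15) to the set $\{\|A_J\|\le3\}$ for each of the at most $n^m$ sets $J$ of size $m$. Inequality (3) follows because every $z\in[0,1]^n$ with $\|z\|_1\le m$ is a convex combination of indicators of sets of size at most $m$. ∎

## Appendix B: Estimates for Fixed Weights

In this appendix, the spread vector $q$ is fixed independently of $A$. For any $U\in\mathbb R^{m\times d}$ with orthonormal columns, put

$$\Theta=\Sigma^{-1/2}UU^*\Sigma^{-1/2},\qquad y_{ij}=a_i^*\Theta a_j,\qquad t=\operatorname{tr}\Theta/m .$$

The quantities of Section III correspond to $U=\Sigma^{1/2}V$. We first treat the heavy atoms.

**Lemma 4.** Let $\kappa$ be a fixed symmetric matrix indexed by $H$, with entries in $[0,1]$, unit diagonal, and $\max_i\sum_j\kappa_{ij}^2\le C_\eta\sqrt\epsilon\,m$. With probability $1-o(1)$, for all $U$,

$$F(U):=\tau mt^2+\sum_{i,j\in H}\kappa_{ij}\frac{\gamma_i\gamma_jy_{ij}^2}{\sqrt{p_ip_j}}\ \le\ \big(\delta+p_*(1-\delta)+4\eta\big)d .$$

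*Proof.* Let $\hat A=\Sigma^{-1/2}A_H\operatorname{diag}(\gamma)^{1/2}$. For a pair $g=(g_0,G)$ consisting of a scalar and a symmetric matrix indexed by $H$, define

$$\mathcal L(g)=g_0\tau\Sigma^{-1}+\hat AG\hat A^*,\qquad \|g\|_p^2=\tau mg_0^2+\sum_{i,j}\sqrt{p_ip_j}\,G_{ij}^2 .$$

The pair $\iota=(1,\mathbf I)$ satisfies $\mathcal L(\iota)=\mathbf I$ and $\|\iota\|_p^2=m$. Write $\bar g=\langle g,\iota\rangle_p/m$ and $g^\circ=g-\bar g\iota$.

*Step 1: Moments.* Put $P=\hat A^*\hat A$ and $\sigma=\operatorname{tr}\Sigma^{-1}/m$. Let $\Sigma_{(j)}$ and $\Sigma_{(ij)}$ denote $\Sigma$ with the indicated atoms removed. All these matrices are at least $\eta\mathbf I$.

By the Sherman–Morrison formula, $P_{jj}=\gamma_j\sigma_j/(1+\gamma_j\sigma_j)$, where $\sigma_j=a_j^*\Sigma_{(j)}^{-1}a_j$. By (14), $\max_j|\sigma_j-\sigma|=o(1)$ with probability $1-o(1)$. The identity $m=\operatorname{tr}P+\tau m\sigma$ then reads

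$$m=\sum_{j\in H}\frac{\gamma_j\sigma}{1+\gamma_j\sigma}+\tau m\sigma+o(m).$$

The main term equals $m$ at $\sigma=1$ and has slope at least $\eta m$. Thus $\sigma=1+o(1)$ and $P_{jj}=p_j+o(1)$.

For $i\ne j$, two applications of Sherman–Morrison give

$$P_{ij}=\frac{\sqrt{\gamma_i\gamma_j}\;a_i^*\Sigma_{(ij)}^{-1}a_j}{(1+\gamma_i\sigma_i)(1+\gamma_ja_j^*\Sigma_{(ij)}^{-1}a_j)}.$$

The denominator is at least 1, and the numerator has fourth moment at most $C_\eta/m^2$. With $u_j=p_j(1-p_j)$ and $\chi=\mathbb E\operatorname{tr}\Sigma^{-2}/m^2\le C_\eta/m$, we obtain

$$\mathbb EP_{ij}^2=\chi u_iu_j+o(1/m).$$

One application gives, in the same way, $\mathbb E\,\gamma_ja_j^*\Sigma^{-2}a_j=\chi mu_j+o(1)$.

The law of $A$ is invariant under sign changes of its columns. In the expansions below, every term with an unpaired index therefore has mean zero. This gives

$$\mathbb E\operatorname{tr}\mathcal L(g)=\langle g,\iota\rangle_p+o(\sqrt m)\|g\|_p, \tag{16}$$

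$$\mathbb E\|\mathcal L(g)\|_F^2=\sum_{i,j}p_ip_jG_{ij}^2+\chi\Big(\tau mg_0+\sum_ju_jG_{jj}\Big)^2+o(1)\|g\|_p^2. \tag{17}$$

The first term of (17) is at most $p_*\|g\|_p^2$, and the second has rank one. So the second eigenvalue of this quadratic form, relative to $\|\cdot\|_p$, is at most $p_*+o(1)$. By (16) and $\mathcal L(\iota)=\mathbf I$, the vector $\iota$ is an eigenvector with eigenvalue 1, up to $o(1)$. Since $p_*\le\frac23$, restricting the form to the span of $\iota$ and $g^\circ$ yields

$$\mathbb E\|\mathcal L(g^\circ)\|_F^2\le(p_*+o(1))\|g^\circ\|_p^2. \tag{18}$$

*Step 2: One fixed $g$.* Suppose that $\|g\|_p\le C_\eta\sqrt d$, and let $\psi_g(A)=\sup_U\langle UU^*,\mathcal L(g)\rangle$. We have

$$\langle UU^*,\mathcal L(g)\rangle=d\bar g+\langle UU^*-\delta\mathbf I,\mathcal L(g^\circ)\rangle+\delta\operatorname{tr}\mathcal L(g^\circ),$$

and $\|UU^*-\delta\mathbf I\|_F^2=d(1-\delta)$. By (16) and (18), $\mathbb E\psi_g\le\Psi(g)+o(d)$, where

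$$\Psi(g)=d\bar g+\sqrt{p_*d(1-\delta)}\,\|g^\circ\|_p .$$

The matrix $\hat A$ is obtained by applying $x\mapsto x/\sqrt{x^2+\tau}$ to the singular values of $A_H\operatorname{diag}(\gamma)^{1/2}$. It is therefore a $C_\eta$-Lipschitz function of $A$ in Frobenius norm, and so is $\tau\Sigma^{-1}=\mathbf I-\hat A\hat A^*$. Since $\|\hat A\|\le1$, the function $\psi_g$ is $C_\eta\sqrt d$-Lipschitz. Gaussian concentration gives

$$\Pr\big(\psi_g>\Psi(g)+\eta d\big)\le e^{-c_\eta md}. \tag{19}$$

*Step 3: A small net.* Let $\mathcal G$ be the deterministic set of pairs

$$\Big(g_0,\ \big(\kappa_{ij}\Pi_{ij}/\sqrt{p_ip_j}\big)_{i,j}\Big),\qquad 0\le g_0\le\frac d{\eta m},\quad 0\preceq\Pi\preceq\mathbf I,\quad \operatorname{tr}\Pi\le d .$$

Its elements satisfy $\|g\|_p\le C_\eta\sqrt d$. For a symmetric standard Gaussian matrix $\Xi$, the bound of Bandeira and van Handel [23] states that

$$\mathbb E\|\kappa\circ\Xi\|\le C\Big(\max_i\big(\textstyle\sum_j\kappa_{ij}^2\big)^{1/2}+\sqrt{\log n}\Big).$$

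The Gaussian width $w$ of the set of matrices $\kappa\circ\Pi$ is at most a constant times $d$ times this quantity. By Sudakov's inequality [22], the logarithm of its covering number at scale $x$ is at most $Cw^2/x^2$. Thus $\mathcal G$ has a $c_\eta\sqrt d$-net whose cardinality has logarithm at most $C_\eta(\sqrt\epsilon\,m+\log n)d$.

For small $\epsilon$, (19) permits a union bound over this net. Both $\psi_g$ and $\Psi(g)$ are $C_\eta\sqrt d$-Lipschitz in $g$. Hence, with probability $1-o(1)$,

$$\psi_g\le\Psi(g)+2\eta d\qquad\text{for all }g\in\mathcal G .$$

*Step 4: Conclusion.* Given $U$, take the element $g\in\mathcal G$ with $g_0=t$ and $\Pi=\hat A^*UU^*\hat A$. Then

$$\langle UU^*,\mathcal L(g)\rangle=F(U),\qquad m\bar g=\tau mt+\operatorname{tr}\Pi=d,\qquad \|g^\circ\|_p^2\le F(U)-\delta d .$$

The last inequality uses $\kappa_{ij}^2\le\kappa_{ij}$. So $x=F(U)-\delta d$ satisfies $x\le\sqrt{p_*d(1-\delta)x}+2\eta d$, which implies $x\le p_*d(1-\delta)+4\eta d$. ∎

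We now include the light atoms. Let $\ell=\lceil\log^{3/2}n\rceil$. Call $x_1,\dots,x_\ell\in\mathbb R^n$ *admissible for $q$* if $\|x_a\|_\infty^2\le C\log n$ for each $a$, and $W=\ell^{-1}\sum_ax_ax_a^*$ satisfies:

- (W1) $W_{jj}\le(1+2\eta)\beta\gamma_j^2/p_j$ for $j\in H$.
- (W2) $W_{jj}\le C\eta$ for $j\in L$, and $\sum_LW_{jj}\le\beta\tau m+C\eta m$.
- (W3) $\|W\|_F\le C\sqrt\epsilon\,m$ and $\mathbf 1^*W\mathbf 1\le\eta m^2$.

These conditions imply

$$W_{jj}\le C,\qquad \operatorname{tr}W\le Cm,\qquad \sum_iW_{ij}^2\le\|W\|\,W_{jj}\le C\sqrt\epsilon\,m\,W_{jj}. \tag{20}$$

Define $\Phi(A)\ge0$ by

$$\Phi(A)^2=\sup_U\sum_{i,j}W_{ij}y_{ij}^2=\sup_U\frac1\ell\sum_a\big\|U^*\Sigma^{-1/2}\mathcal A(x_a)\Sigma^{-1/2}U\big\|_F^2 .$$

**Lemma 5.** Fix $q$ and admissible vectors. With probability at least $\frac12$, the matrix $A$ satisfies Lemma 1(c) and

$$\Sigma\succeq c\mathbf I,\qquad \|\Delta\|\le C\sqrt\eta,\qquad \frac1\ell\sum_a\|\mathcal A(x_a)\|^2\le C\log n,\qquad \Phi(A)^2\le0.975\,d. \tag{21}$$

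*Proof.* Every event below has probability $1-o(1)$, except for one that has probability at least $0.9$. We assume Lemma 1(b) and (c), together with the standard bounds $\max_j\|a_j\|\le2$ and $\|A_H\|^2\le C/\eta$. The second and third claims in (21) follow from Lemma 1(a).

For the first claim, let $c_1$ be a small absolute constant. If at least $1.2m$ heavy indices have $p_j>c_1$, the claim follows from the usual bound on the smallest singular value of a rectangular Gaussian matrix. Otherwise these indices contribute at most $0.8m$ to $\sum_Hp_j$. The other terms of $\Sigma$, including $\tau\mathbf I$, then have mean at least $0.2\,\mathbf I$. By Lemma 1(a), they deviate from their mean by at most $C\sqrt{c_1}\le0.1$.

It remains to bound $\Phi$. We now know that $c\Theta\in\mathcal T$ and $t\le Cd/m$. Since $\mathbf 1_H^*W\mathbf 1_H\le|H|\,\|W\|$, condition (W3) gives $\mathbf 1_L^*W\mathbf 1_L\le4\eta m^2$. Replacing $a_ja_j^*$ by $Z_j$ in $\mathcal A(x_a)$ for all $j\in L$ therefore changes $\Phi$ by at most $C\sqrt{\eta d}$. The resulting quadratic form has four parts.

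*Heavy pairs.* For $i\ne j$ in $H$, define $\kappa_{ij}$ by

$$|W_{ij}|=(1+2\eta)\beta\,\kappa_{ij}\,\gamma_i\gamma_j/\sqrt{p_ip_j},$$

and put $\kappa_{ii}=1$. By (W1) and (20), Lemma 4 applies. This part is at most $(1+2\eta)\beta\,(F(U)-\tau mt^2)$.

*Light diagonal terms.* We have $\operatorname{tr}(\Theta Z_j\Theta Z_j)\le y_{jj}^2+Cd/m^2$, and

$$\sum_{j\in L}W_{jj}(y_{jj}^2-t^2)=\sum_{j\in L}z_j\operatorname{tr}(\Theta Z_j),\qquad z_j=W_{jj}(y_{jj}+t)\in[0,CW_{jj}].$$

By Lemma 1(b) and (W2), this part is at most $\beta\tau mt^2+C\sqrt\eta\,d$.

*Heavy–light pairs.* Condition on $A_H$, and let $w_j$ be the $j$th column of $W$ restricted to $H$. By bilinearity, it suffices to bound

$$\sum_{j\in L}\operatorname{tr}(B_jZ_j),\qquad B_j=\Theta_1\mathcal A(w_j)\Theta_2,$$

for $\Theta_1,\Theta_2\in\mathcal T_0$. For $j\in L$, (W2) and (20) give $\|w_j\|_\infty\le C\sqrt\eta$ and $\|w_j\|/\sqrt m+\|w_j\|_1/m\le C_\eta\epsilon^{1/4}$. By Lemma 1(a) and a union bound, $\|B_j\|\le C\sqrt\eta$ for all $j$. Moreover,

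$$\sum_j\|B_j\|_F^2\le\|A_H\|^2\sum_{i\in H}\Big(\sum_jW_{ij}^2\Big)\|\Theta_2a_i\|^2\le C\sqrt\epsilon\,m\,\|A_H\|^4d\le\eta md .$$

Now (14) with $x=Cmd$ bounds this part by $C\sqrt\eta\,d$, uniformly in $U$.

*Distinct light pairs.* If $I$ is a uniformly random subset of $L$, then a sum over $i\ne j$ in $L$ equals four times the expected sum over $i\in I$, $j\in L\setminus I$. Fix $I$, condition on $A_I$, and take

$$B_j=\Theta_1\Big(\sum_{i\in I}W_{ij}Z_i\Big)\Theta_2,\qquad j\in L\setminus I .$$

Lemma 1(a), (W2) and (20) give $\|B_j\|\le C\sqrt{\eta W_{jj}}$. Hence $\sum_j\|B_j\|_F^2\le C\eta md$.

By (14), the supremum of $|\sum_j\operatorname{tr}(B_jZ_j)|$ over $\Theta_1,\Theta_2\in\mathcal T$ is at most $C\sqrt\eta\,d$, except with probability $Cne^{-m}$. Its second moment is at most polynomial in $n$, so its expectation is also at most $C\sqrt\eta\,d$. Averaging over $I$ and applying Markov's inequality, this part is at most $C\sqrt\eta\,d$ for all $U$, with probability at least $0.9$.

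Adding the four parts and using Lemmas 3 and 4,

$$\Phi(A)^2\le\big[\beta(\delta+p_*(1-\delta))+C\sqrt\eta\,\big]d\le\big(\tfrac{31}{32}+C\sqrt\eta\big)d\le0.975\,d. \qquad ∎$$

## Appendix C: Proof of Theorem 3

*Step 1: Uniformity over the weights.* Consider all tuples $(q,x_1,\dots,x_\ell)$ with $q$ spread and the vectors admissible. Group them by the set $H$ and by the values of $q$, $\beta$, $p$ and the $x_a$, rounded to precision $n^{-10}$. Choose one representative from each group. There are at most $\exp(Cn\ell\log n)$ representatives.

Apply (15) to the event of Lemma 5 for each representative. With probability at least $1-e^{-m}$, every representative has a matrix $A_0$ that satisfies Lemma 1(c) and (21), with

$$\|A-A_0\|_F^2\le\frac{Cn\ell\log n}{m}\le\frac{Cd}{\log^{5/2}n}. \tag{22}$$

The last inequality uses the dictionary-size condition in (1). We also impose Lemma 1(b) and (c) on $A$, for a total failure probability of at most $3e^{-m}$.

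Write $E=A-A_0$, and mark quantities formed from $A_0$ with the subscript 0. Then

$$\mathcal A(x)-\mathcal A_0(x)=E\operatorname{diag}(x)A^*+A_0\operatorname{diag}(x)E^*.$$

Entrywise multiplication by a correlation matrix does not increase the spectral norm. So (3) and (20) give

$$\frac1\ell\sum_a\|E\operatorname{diag}(x_a)A^*\|_F^2=\operatorname{tr}\big(E(W\circ A^*A)E^*\big)\le\big\|\mathcal A\big((W_{jj})_j\big)\big\|\,\|E\|_F^2\le C\log n\,\|E\|_F^2 .$$

The term containing $A_0$ is bounded in the same way. The same calculation gives

$$\|\Sigma-\Sigma_0\|_F^2+\|\Delta-\Delta_0\|_F^2\le C\log n\,\|E\|_F^2 .$$

Since $\Sigma,\Sigma_0\succeq\eta\mathbf I$, any symmetric $Y,Y_0$ satisfy

$$\big\|\Sigma^{-1/2}Y\Sigma^{-1/2}-\Sigma_0^{-1/2}Y_0\Sigma_0^{-1/2}\big\|_F\le C_\eta\big(\|Y-Y_0\|_F+\|Y_0\|\,\|\Sigma-\Sigma_0\|_F\big).$$

Apply this with $Y=\mathcal A(x_a)$, averaging the squares over $a$, and with $Y=\Delta$. By (21) and (22), the squared errors are at most $C_\eta\log^2n\,\|E\|_F^2=o(d)$. Passing from a representative to another tuple in its group costs only $o(1)$. Thus, for every tuple and every $U$,

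$$\Phi(A)^2\le(0.975+o(1))\,d,\qquad \|U^*\Sigma^{-1/2}\Delta\Sigma^{-1/2}U\|_F\le C\sqrt{\eta d}. \tag{23}$$

The second bound is part (ii).

*Step 2: Removing exceptional indices.* Fix $N$, a spread $q$, and $M\in\mathcal M$ with $\operatorname{pen}(M)\le2\epsilon$. Let

$$\mathcal B=\{j:M_{jj}>q_j+\eta^2\}.$$

The penalty bound and $\omega_j\ge d/m$ imply

$$\|M\|_F^2\le2\epsilon m^2,\qquad \sum_{j\in\mathcal B}\omega_j\le\frac{2\epsilon d}{\eta^4},\qquad |\mathcal B|\le m .$$

Decompose $A_{\mathcal B}$ as in Lemma 1(c). Since $|M_{ij}|\le1$ and $\|\Theta a_j\|^2\le\omega_j/\eta^2$,

$$\Big(\sum_{i,j\in\mathcal B}K_{ij}M_{ij}\Big)^{1/2}\le6\|A_{\mathcal B}^*\Theta A_{\mathcal B}\|_F\le18\|\Theta A_{\mathcal B}\|_F+C_\eta\log n\le C_\eta\sqrt{\epsilon d}+o(\sqrt d).$$

Put $\tilde W_{ij}=f_if_jM_{ij}$ for $i,j\notin\mathcal B$, and $\tilde W_{ij}=0$ otherwise. Regard $M$ as the covariance of a random vector and use the triangle inequality in (7). This gives

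$$\langle K,M\rangle^{1/2}\le\Big(\sum_{i,j}\tilde W_{ij}y_{ij}^2\Big)^{1/2}+C_\eta\sqrt{\epsilon d}+o(\sqrt d). \tag{24}$$

The matrix $\tilde W$ satisfies (W1)–(W3) with room to spare:

- On $H$, we have $\tilde W_{jj}\le f_j^2(q_j+\eta^2)\le(1+\eta)\gamma_j^2/q_j$ and $p_j\le\beta q_j$. This gives (W1).
- Condition (W2) follows from the definitions of $\mathcal B$ and $\mathcal M$, because $\beta\sum_Lq_j\le\tau m$.
- For (W3), note that $f\circ\mathbf 1_{\mathcal B^c}-\beta\mathbf 1$ is bounded and supported on $H\cup\mathcal B$. Hence $\mathbf 1^*\tilde W\mathbf 1\le Ck+C_\eta m\|M\|\le\eta m^2/2$. Also $\|\tilde W\|_F\le36\|M\|_F$.

*Step 3: Sampling the covariance.* Draw $x_1,\dots,x_\ell$ independently from $\mathcal N(0,\tilde W)$, and let $W=\ell^{-1}\sum_ax_ax_a^*$. Each of the following holds with probability $1-o(1)$.

- Since $\ell/\log n\to\infty$, we have $W_{jj}=(1+o(1))\tilde W_{jj}$ for all $j$. Also $\|x_a\|_\infty^2\le C\log n$ for all $a$.
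- We have $\|W-\tilde W\|_F=o(m)$, because its mean square is at most $2(\operatorname{tr}\tilde W)^2/\ell$.
- For each of the positive semidefinite matrices $Y=\mathbf 1\mathbf 1^*$ and $Y=(y_{ij}^2)$, we have $\langle Y,W\rangle=(1+o(1))\langle Y,\tilde W\rangle$, because the relative variance is at most $2/\ell$.

Some sample is therefore admissible and satisfies $\sum_{i,j}W_{ij}y_{ij}^2=(1+o(1))\sum_{i,j}\tilde W_{ij}y_{ij}^2$. Applying (23) to this sample and substituting into (24) gives

$$\langle K,M\rangle^{1/2}\le\big(\sqrt{0.975}+C_\eta\sqrt\epsilon+o(1)\big)\sqrt d\le\sqrt{0.98\,d}.$$

This proves part (i). ∎
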